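# Finite-Head Limit Reveals How Many Heads Graph Attention Needs to Avoid Oversmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process limit of a graph attention network (GAT) with linear attention keeps two well-separated communities apart at every depth. That limit has infinitely many heads, and we ask how many are needed. We consider randomly initialised, infinitely wide GATs with $H$ heads, ReLU activations, layer normalisation and a pointwise attention function, such as the identity or the sigmoid. One head always oversmooths. With $H\ge2$, on any connected non-bipartite graph, the network oversmooths if and only if an explicit exponent $\gamma_H(\lambda)$ is negative. Here $\lambda$ is the second largest eigenvalue modulus of the random walk on the colour-refinement quotient of the graph. For linear attention on the two-community block model, the critical ratio $p/q$ is about $5.17$ for two heads and $4.43$ for three. It decreases strictly to the Gaussian process value $2+\sqrt3$. For sigmoid attention with large logits, a fixed number of heads prevents oversmoothing on all these graphs.

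## 1 Introduction

Graph attention networks (Veličković et al., 2018) weight the neighbours of a node by feature-dependent scores, computed in several parallel heads. Whether this protects them from *oversmoothing*, the collapse of all node representations with depth, depends on the model. Wu et al. (2023) prove exponential oversmoothing for softmax attention under assumptions on the weights. Specially chosen weights or attention functions can avoid or postpone it (Wu et al., 2024; Ma et al., 2024).

Ayday, Yang and Ghoshdastidar (2026), henceforth AYG, study random weights. They derive the Gaussian process limit GAT-GP and analyse it with linear attention and linear activation on the population contextual stochastic block model (CSBM). Collapse is decided by comparing
$$F=\frac{2(p^2-pq+q^2)}{(p+q)^2}$$
with $1$, which gives the threshold $p/q=2+\sqrt3$. However, attention layers are Gaussian only when the number of heads diverges (Hron et al., 2020; Sakai et al., 2025), and GATs in use have few heads. *Is the escape from oversmoothing an artefact of infinitely many heads? If not, how many heads does a given graph require?*

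The closest work studies the stability of the collapsed state in other models. Epping et al. (2024) find a non-oversmoothing phase of the Gaussian process limit of graph convolutional networks by linearising it. Zhu et al. (2026) linearise graph networks about a synchronous equilibrium. For continuous-depth random transformers, Scardala et al. (2026), building on Agazzi et al. (2026), prove local collapse when a Lyapunov exponent is negative and non-collapse when it is positive. Their global collapse theorem needs a stronger condition, and all token differences in their model share one exponent. On a graph, contracting and expanding modes coexist, so linear instability alone does not exclude collapse.

**Contributions and significance.**

*A sharp criterion for every number of heads.* Theorem 3 is an almost sure, global dichotomy on arbitrary connected non-bipartite graphs. It includes the critical case and gives the exponential rate of collapse. Theorem 4 shows that above the threshold, under a generic condition, the nodes stay separated uniformly in depth.

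*The number of heads.* For linear attention we obtain a strictly decreasing sequence of thresholds (Corollary 6 and Table 1). The threshold of AYG is their limit, and about $2/(9(F-1))$ heads are needed as $F\downarrow1$. For other attention functions, a number of heads independent of the graph can suffice (Corollary 5).

## 2 Preliminaries

**Graph data.** The matrix $A\in[0,\infty)^{n\times n}$ is the symmetric weighted adjacency matrix of a connected non-bipartite graph. Self-loops are allowed. We write $D$ for the degree matrix, $P=D^{-1}A$, and $\pi_a=D_{aa}/\operatorname{tr}D$.

**Attention function.** We take $\psi\in C^2(\mathbb R)$ such that, for some $C$,
$$\psi'(s)\ge e^{-C(1+|s|)},\qquad |\psi(s)|+\psi'(s)+|\psi''(s)|\le e^{C(1+|s|)}. \tag{1}$$
Examples are the identity (linear attention), the sigmoid (Ramapuram et al., 2024), tanh, softplus and the exponential.

**Graph attention network.** We use the GAT layer of AYG, with width $d$ and with $\psi$ in place of the softmax:
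$$S^h_{ai}=A_{ai}\,\psi\big((\vec v^{\,h})^\top[f_aW^h\,\Vert\,f_iW^h]\big),\qquad f'=\mathrm{LN}\circ\mathrm{ReLU}\Big(\big(\Vert_{h=1}^H S^hfW^h\big)W^O\Big).$$
Here LN rescales each row to norm $\sqrt d$, which corresponds to the kernel normalisation in their experiments. All weights are independent centred Gaussians, drawn afresh in each layer. The entries of $W^h,\vec v^{\,h},W^O$ have variances $\sigma_w^2/d_{\rm in}$, $\sigma_v^2/d$, $\sigma_H^2/(Hd)$, where $d_{\rm in}$ is the layer's input width. Put $\beta=\sigma_w\sigma_v>0$.

**Inputs.** The input kernel $K^{(0)}$ is the Gram matrix of the normalised features. A Gram matrix of unit vectors is *admissible* if the vectors are not all equal and the distinct ones are linearly independent. This covers linearly independent features and non-constant one-hot labels. It also covers an infinitely wide ReLU embedding of any non-constant unit features without antipodal pairs.

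**Colour refinement.** Let $\Pi_0$ group the nodes with equal inputs. Two nodes $a,b$ share a class of $\Pi_{\ell+1}$ if they share a class of $\Pi_\ell$ and $P(a,B)=P(b,B)$ for all $B\in\Pi_\ell$. The partitions stabilise within $n$ steps. On the final classes, the *quotient* $\bar P(B,B')=P(a,B')$, $a\in B$, is a reversible Markov matrix. Define
$$\lambda=\max\{|\lambda'|:\lambda'\ne1\text{ is an eigenvalue of }\bar P\}\in[0,1).$$
Write $\lambda(P)$ for the same quantity computed from $P$. If all inputs are distinct, then $\lambda=\lambda(P)$.

## 3 Infinite-Depth Behaviour of Finite-Head GATs

With finitely many heads, the infinite-width kernel is a Markov chain. Let $\kappa(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ be the normalised ReLU kernel. Given $K^{(\ell)}$, draw independent $u^h,v^h\sim\mathcal N(0,\beta^2K^{(\ell)})$ for $h\le H$, and set
$$S^h_{ai}=A_{ai}\psi(u^h_a+v^h_i),\qquad \Sigma=\sum_{h=1}^HS^hK^{(\ell)}S^{h\top},\qquad K^{(\ell+1)}_{ab}=\kappa\Big(\frac{\Sigma_{ab}}{\sqrt{\Sigma_{aa}\Sigma_{bb}}}\Big). \tag{2}$$
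The next statement is the GAT analogue of the finite-head limit of Sakai et al. (2025).

**Proposition 1 (Infinite-width limit).** *For an admissible input, (2) is almost surely well defined. As $d\to\infty$, the normalised Gram matrices of any fixed number of layers converge jointly in law to this chain.*

**Lemma 2 (Two heads perform colour refinement).** *Let $H\ge2$ and let the input be admissible. Almost surely every $K^{(\ell)}$ is admissible, and $K^{(\ell)}_{ab}=1$ exactly when $a,b$ share a class of $\Pi_\ell$. For $\ell\ge n$, the kernel on the classes is positive definite and follows (2) with $\bar P$ in place of $A$.*

We measure separation by $\Delta_\ell=\max_{a,b}(1-K^{(\ell)}_{ab})$. The network *oversmooths* if $\Delta_\ell\to0$.

Let $z\sim\mathcal N(0,2\beta^2I_H)$ and $N\sim\mathcal N(0,I_H)$ be independent. Applying $\psi$ entrywise, put
$$\omega=\frac{\psi(z)}{|\psi(z)|},\qquad\Gamma=\frac{(I-\omega\omega^\top)\operatorname{diag}\psi'(z)}{|\psi(z)|},\qquad X_H=\beta^2|\Gamma N|^2, \tag{3}$$
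$$\gamma_H(\lambda)=\mathbb E\log\big(\lambda^2+(1+\lambda^2)X_H\big). \tag{4}$$
For $H\ge2$, this exponent is finite, continuous and strictly increasing in $|\lambda|$.

**Theorem 3 (Sharp oversmoothing criterion).** *For every admissible input, the following hold almost surely.*

*(I) If $H=1$, then $\limsup_\ell\ell^{-1}\log\Delta_\ell\le\log\lambda(P)^2<0$.*

*(II) If $H\ge2$ and $\gamma_H(\lambda)<0$, then $\limsup_\ell\ell^{-1}\log\Delta_\ell=\gamma_H(\lambda)$. In particular, the network oversmooths.*

*(III) If $H\ge2$ and $\gamma_H(\lambda)\ge0$, then $\limsup_\ell\Delta_\ell\ge c$ for a deterministic $c>0$.*

Part (III) allows long stretches of near-collapse. To control these, call an eigenvector of $\bar P$ *expanding* if its eigenvalue $\lambda'\ne1$ satisfies $\gamma_H(\lambda')>0$. Consider the condition

**(V)** For every nonempty proper set $\mathcal B$ of classes, some expanding eigenvector $\varphi$ has $\sum_{B\in\mathcal B}\pi(B)\varphi(B)\ne0$.

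**Theorem 4 (Separation uniformly in depth).** *Let $H\ge2$, and take an admissible input with $\gamma_H(\lambda)>0$. Under (V), there are $C,\theta>0$ such that*
$$\limsup_{\ell\to\infty}\mathbb P(\Delta_\ell\le t)\le Ct^\theta\qquad\text{for all }t>0.$$
*Condition (V) holds if all non-constant eigenvectors of $\bar P$ are expanding. For every connected graph and Lebesgue-almost every choice of self-loop weights, it holds whenever $\gamma_H(\lambda)>0$.*

**Corollary 5 (A number of heads that works for all graphs).** *Suppose that $\beta^2\,\mathbb E\psi'(z_1)^2>\mathbb E\psi(z_1)^2$. There is $H_0=H_0(\psi,\beta)$ such that, for $H\ge H_0$, the conclusions of Theorems 3(III) and 4 hold for every graph and admissible input of Section 2. The hypothesis holds for the exponential when $\beta>1$, and for the sigmoid when $\beta$ is large.*

The proofs are in Appendices A and B.

### 3.1 Remarks on the exponent

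**Why one head differs.** The term $\lambda^2$ in (4) comes from neighbourhood averaging. The other term arises because slightly different nodes give the heads slightly different total weights. Normalisation erases the common scale of these $H$ weights, which is the projection in (3). Their $H-1$ ratios survive and become new features. With one head there are no ratios, and $X_1=0$.

**Softmax.** For $\psi=\exp$, each head is a softmax head multiplied by its partition function. This factor acts as a head-wise gate, similar to those of Qiu et al. (2025). For $H=1$ it cancels in (2). For $H\ge2$ it produces $X_H$, so our results do not apply to ungated multi-head softmax.

## 4 Analysis of Linear Attention under the CSBM

Let $\psi(s)=s$.

**Corollary 6 (Thresholds for linear attention).** *With independent chi-squared variables, and for every $\beta$,*
$$\gamma_H(\lambda)=\mathbb E\log\Big(\lambda^2+\frac{1+\lambda^2}{2}\,\frac{\chi^2_{H-1}}{\chi^2_H}\Big). \tag{5}$$
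*There are constants $1>\lambda^*_2>\lambda^*_3>\dots>1/\sqrt3$, independent of the graph, such that $H\ge2$ heads oversmooth if and only if $\lambda<\lambda^*_H$. Moreover,*
$$(\lambda^*_H)^2=\frac13+\frac{4}{27H}+O(H^{-3/2}).$$

The population CSBM has two equal communities, with weight $p>0$ within them and $q>0$ between them. The input is constant on each community, with correlation in $(-1,1)$ between them. Then $\lambda=|p-q|/(p+q)$, and the factor of AYG equals $F=(1+3\lambda^2)/2$.

**Corollary 7 (Number of heads under the CSBM).** *In the population CSBM, $H\ge2$ heads avoid oversmoothing if and only if*
$$\max(p/q,\,q/p)\ge\frac{1+\lambda_H^*}{1-\lambda_H^*}.$$
*If the inequality is strict, Theorem 4 applies. No finite number of heads suffices when $F\le1$, and the least sufficient number is asymptotic to $2/(9(F-1))$ as $F\downarrow1$.*

*For fixed $p,q\in(0,1]$ off the threshold and linearly independent inputs, the same oversmoothing criterion holds on a sampled graph with probability tending to one as $n\to\infty$.*

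**Table 1.** Exponents and thresholds for linear attention. The decimals are rounded roots of the displayed formulas.

| Heads | $\gamma_H(\lambda)$ | $\lambda_H^*$ | Critical $p/q$ |
|---|---|---|---|
| $1$ | $\log\lambda^2$ | none | none |
| $2$ | $\log\frac{1+\lambda^2}{8}+2a\arctan\frac1a$, where $a^2=\frac{2\lambda^2}{1-\lambda^2}$ | $0.676$ | $5.17$ |
| $3$ | $\log\lambda^2+\frac{2(\operatorname{artanh}b-b)}{b^3}$, where $b^2=\frac{1-\lambda^2}{1+\lambda^2}$ | $0.632$ | $4.43$ |
| $H\to\infty$ | $\log F$ | $1/\sqrt3$ | $2+\sqrt3$ |

The derivations are in Appendix C.

> **Summary.** With linear attention, one head always oversmooths and two heads suffice when $\lambda\ge\lambda_2^*$. Each further head strictly lowers the threshold, and no number of heads helps when $\lambda\le1/\sqrt3$.

## 5 Discussion

The benefit of attention seen in GAT-GP is already present with two heads, although the Gaussian process threshold is too optimistic for every finite $H$. That threshold is also not specific to block models. It is the condition $\lambda=1/\sqrt3$, which is the many-head boundary on every graph considered here.

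**Broader perspective.** The results concern initialisation, with the width sent to infinity before the depth. They do not address accuracy after training. The constants in Theorems 3(III) and 4 depend on the graph. We do not know whether (V) can be removed from Theorem 4. The criterion of Theorem 3 does not need it.

## A Proofs of Proposition 1 and Lemma 2

Represent the current kernel $K$ by unit vectors $f_a$, and let $\mathbf b_1,\dots,\mathbf b_H$ be the standard basis of $\mathbb R^H$. Up to a positive factor per node, which cancels in (2), $\Sigma$ is the Gram matrix of
$$m_a=\sum_h\mathbf b_h\otimes m_a^h,\qquad m_a^h=\sum_iP_{ai}\psi(u_a^h+v_i^h)f_i. \tag{6}$$

**Proof of Proposition 1.** Since $\psi$ has at most one zero, all its values in (6) are nonzero almost surely. For admissible $K$, linear independence then gives $m_a\ne0$.

All later kernels are entrywise nonnegative. For such a kernel, $\bar f_a=\sum_iP_{ai}f_i$ satisfies $\langle f_i,\bar f_a\rangle\ge0$ and $1/n\le|\bar f_a|^2\le1$. Hence
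$$\frac{\partial}{\partial u^h_a}\langle m^h_a,\bar f_a\rangle\ge\frac1n\min_i\psi'(u_a^h+v_i^h)>0, \tag{7}$$
and again $m_a\neq0$ almost surely. So (2) is well defined.

Now condition on the earlier layers, and suppose that their output kernel tends to $K$. The matrices $M^h=fW^h$ have independent Gaussian columns, so $G^h=M^hM^{h\top}/d\to\sigma_w^2K$ in probability. Given the $M^h$, the two halves of $\vec v^{\,h}$ produce independent $u^h,v^h\sim\mathcal N(0,\sigma_v^2G^h)$. Given these too, the pre-activation columns are independent centred Gaussians with covariance proportional to $\sum_hS^hG^hS^{h\top}$. The law of large numbers and continuous mapping give (2) in the limit, because $\Sigma_{aa}>0$ almost surely. Induction on the layer finishes the proof. ∎

**Proof of Lemma 2.** Let $K$ be admissible with partition $\Pi_\ell$. The vectors $m_a,m_b$ are parallel exactly when the arrays $\big(P(a,B)\psi(u_a^h+v_B^h)\big)_{h,B}$ and $\big(P(b,B)\psi(u_b^h+v_B^h)\big)_{h,B}$ are proportional.

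If $f_a=f_b$, this means $P(a,B)=P(b,B)$ for all $B$, and then $m_a=m_b$. If $f_a\ne f_b$, it forces, for some $B$,
$$\psi(u_a^1+v_B^1)\,\psi(u_b^2+v_B^2)=\psi(u_a^2+v_B^2)\,\psi(u_b^1+v_B^1).$$
Given the other variables displayed, $u_a^1$ has a density, and at most one value solves the equation. So this event is null.

Thus the directions $o_a=m_a/|m_a|$ are equal within classes of $\Pi_{\ell+1}$ and non-parallel across classes. The new kernel is the Gram matrix, in Gaussian $L^2$, of the functions $w\mapsto\sqrt2\langle w,o_a\rangle_+$. Functions from different classes have kinks on different hyperplanes, so they are linearly independent. This proves the first claim by induction. Once the partition is stable, (6) is the same formula for $\bar P$. ∎

## B Proofs of Theorems 3 and 4 and Corollary 5

**Proof technique.** We linearise at the collapsed state and diagonalise in the eigenbasis of the graph, as in the master stability method of Pecora and Carroll (1998). Small powers of the distance to collapse serve as Lyapunov functions, a standard device for stochastic flows (Baxendale and Stroock, 1988; Scardala et al., 2026). To exclude collapse along contracting modes, we resample one Gaussian coordinate and show that the two resulting trajectories are unlikely both to collapse. This step adapts the coupling idea used for saddle points by Jin et al. (2017).

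For $H\ge2$, Lemma 2 lets us pass to the quotient and restart time. We rename $\bar P$ as $P$ and its size as $n$. All kernels are then positive definite and entrywise nonnegative. For $H=1$, we keep the graph, restart after one layer and put $\lambda=\lambda(P)$. Constants may depend on $P,\psi,\beta,H$, but not on the current state. Primes on states and their functions refer to the next layer.

A variable $Y\ge0$ arising in one layer is *tame* if $\mathbb E[Y^\theta\mid\text{past}]\le C$ for some constants $\theta>0$ and $C$. Sums, products and positive powers of tame variables are tame. The letter $Y$ denotes a tame variable with $Y\ge1$, which may change between occurrences.

**Lemma 8.** *Let $s$ be Gaussian with variance $\sigma^2>0$ conditionally on a $\sigma$-field $\mathcal A$, and let $e^{|s|}$ be tame. Let $J$ be a $C^1$ function with $|J'(r)|\ge e^{-C|r|}/Y$ for all $r$, where $J$ and $Y$ are $\mathcal A$-measurable. Then $\sigma/|J(s)|$ is tame.*

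*Proof.* On the interval $\{r:Ye^{C|r|}\le t^{-1/2}\}$, the set where $|J|\le t\sigma$ has length at most $2\sigma\sqrt t$. Therefore $\mathbb P(|J(s)|\le t\sigma)\le\sqrt t+\mathbb P(Ye^{C|s|}>t^{-1/2})$, which is polynomially small in $t$. ∎

In particular, $1/|\psi(z)|$ is tame.

### B.1 Linearisation

Fix a separable infinite-dimensional Hilbert space $\mathcal U$ and a unit vector $e\in\mathcal U$. Represent the kernel so that $\sum_a\pi_af_a$ is a positive multiple of $e$. Then
$$f_a=c_ae+\xi_a,\qquad\xi_a\perp e,\qquad\sum_a\pi_a\xi_a=0,\qquad c_a=\sqrt{1-|\xi_a|^2}\ge\pi_a.$$
We call $\xi$ the *state*. Let $1,\varphi_2,\dots,\varphi_n$ be a $\pi$-orthonormal eigenbasis of $P$, with eigenvalues $1,\lambda_2,\dots,\lambda_n$. Define
$$\hat\xi_k=\sum_a\pi_a\varphi_k(a)\xi_a,\qquad y^2=|\xi|^2=\sum_a\pi_a|\xi_a|^2=\sum_{k\ge2}|\hat\xi_k|^2\le1.$$
Since $c_a\ge\pi_a$, we have $\Delta\asymp y^2$.

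We realise one layer as follows. Let $g,\bar g$ be independent $H$-tuples of independent centred Gaussian processes on $\mathcal U$ with covariance $\beta^2\langle\cdot,\cdot\rangle$.

1. Put $u_a=g(f_a)$, $v_a=\bar g(f_a)$ and $z=g(e)+\bar g(e)$. Form $o_a=m_a/|m_a|$ from (6), and form $\omega,\Gamma$ from (3).
2. Apply $\Phi(o)=\sqrt2\,\mathsf W(o)_+\in L^2$, where $\mathsf W$ is an auxiliary isonormal process. For unit vectors, $\langle\Phi(o),\Phi(\tilde o)\rangle=\kappa(\langle o,\tilde o\rangle)$.
3. Identify $L^2$ with $\mathcal U$ by a unitary map, measurable in $z$, that sends $\Phi(\omega\otimes e)$ to $e$.
4. Rotate in the plane of $e$ and $\sum_a\pi_a\Phi(o_a)$ to align this mean with $e$. The two vectors have nonnegative inner product, so the rotation depends smoothly on the mean.

Note that $u_a=c_ag(e)+g(\xi_a)$, and similarly for $v_a$. Given $g(e),\bar g(e)$, both $o$ and the next state $\xi'=T(w)$ are therefore deterministic functions of the $\pi$-centred triple $w=(\xi,g(\xi),\bar g(\xi))$. Moreover $T(0)=0$.

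**Lemma 9.** *There are a tame $Z\ge1$ and a linear isometry $\iota$, both depending only on $g(e),\bar g(e)$, such that the following hold on $|w|\le1/Z$.*

*(a) The first two derivatives of $w\mapsto o$ are bounded by $Z$, and*
$$Do(0)(\xi,r,\bar r)_a=\omega\otimes(P\xi)_a+\Gamma\big(r_a+(P\bar r)_a\big)\otimes e. \tag{8}$$

*(b) $DT(0)=\iota\,Do(0)$ and $\|DT(w)-DT(0)\|\le Z|w|^{1/2}$.*

*Proof.* Take $Z=e^{C(1+|g(e)|+|\bar g(e)|)}(1+1/|\psi(z)|)^C$ with $C$ large. At $w=0$ we have $m_a=\psi(z)\otimes e$, with derivative
$$\psi(z)\otimes(P\xi)_a+\operatorname{diag}\psi'(z)\big(r_a+(P\bar r)_a\big)\otimes e.$$
By (1), $|m_a|\ge|\psi(z)|/2$ on the ball, and the derivative bounds follow. At $w=0$, the derivative of normalisation divides by $|\psi(z)|$ and projects away from $\omega\otimes e$. This proves (a).

The directional derivative of $\Phi$ at $o\neq0$ is $\eta\mapsto\sqrt2\,\mathbf 1_{\mathsf W(o)>0}\mathsf W(\eta)$. It is an isometry by the symmetry $\mathsf W\to-\mathsf W$. If $o,\tilde o$ make an angle $\vartheta$, then $\mathsf W(o)$ and $\mathsf W(\tilde o)$ have different signs with probability $\vartheta/\pi$. That event depends only on the polar angle of $\mathsf W$ in their plane, so $\|D\Phi(o)-D\Phi(\tilde o)\|^2\le4\vartheta/\pi$. Thus $\Phi$ is $C^1$, with a $\frac12$-Hölder derivative on the sphere.

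At $(e,\dots,e)$, the derivative of step 4 subtracts the $\pi$-mean from a tangent vector. The vector (8) is already centred, so the chain rule gives (b). ∎

Put $L\delta=DT(0)(\delta,g(\delta),\bar g(\delta))$. The $k$-th mode of $L\delta$ is the image under $\iota$ of the orthogonal sum
$$\lambda_k\,\omega\otimes\hat\delta_k+\Gamma\big(g(\hat\delta_k)+\lambda_k\bar g(\hat\delta_k)\big)\otimes e.$$
Since $\hat\delta_k\perp e$, the Gaussian vectors here are independent of $z$. So, for $\delta$ determined by the past,
$$|(\widehat{L\delta})_k|=R_k|\hat\delta_k|,\qquad R_k^2\overset{d}{=}\lambda_k^2+(1+\lambda_k^2)X_H\quad\text{given the past}. \tag{9}$$
If $\hat\delta_k=0$, we define $R_k$ using a fixed unit vector in $e^\perp$. Each $R_k$ is tame. For $H\ge2$, so is $1/R_k$, because $\|\Gamma\|\ge\min_h\psi'(z_h)/|\psi(z)|$. This also gives the finiteness and continuity of $\gamma_H$.

Let two states $\xi,\tilde\xi$ be driven by the same noise, and put $\delta=\tilde\xi-\xi$. The ratios $|w|/y$, $|\tilde w|/\tilde y$ and $|\tilde w-w|/|\delta|$ have Gaussian tails. Integrating Lemma 9(b) along the segment from $w$ to $\tilde w$ gives
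$$|\delta'-L\delta|\le Y(y+\tilde y)^{1/2}|\delta|\qquad\text{whenever }Y(y+\tilde y)^{1/2}\le1. \tag{10}$$
Taking $\tilde\xi=0$ gives $|\xi'-L\xi|\le Yy^{3/2}$. After enlarging $Y$, this needs no restriction: $|\xi'|+|L\xi|$ is tame, and $1\le Y^3y^{3/2}$ when the restriction fails. By subadditivity of $t^\theta$, for all small $\theta>0$,
$$\big|\,\mathbb E[|\hat\xi_k'|^\theta\mid\xi]-\rho_k(\theta)|\hat\xi_k|^\theta\big|\le Cy^{3\theta/2},\qquad\rho_k(\theta):=\mathbb ER_k^\theta. \tag{11}$$

### B.2 Collapse below the threshold

**Lemma 10.** *For every $\varepsilon>0$, the probability of reaching $\{\Delta\le\varepsilon\}$ is bounded below by a positive constant, uniformly over nonnegative starting kernels.*

*Proof.* Write $u^h=\beta K^{1/2}N^h$ and $v^h=\beta K^{1/2}\bar N^h$ with standard Gaussian vectors. Choose $t>0$ such that $\psi$ has no zero on $[\beta t,n\beta t]$. Consider the noise value $N^h=tK^{1/2}\mathbf 1$, $\bar N^h=0$ for all $h$.

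At this value, all $\psi(u_a^h)$ have the same sign, so $\Sigma$ has the same correlations as $PKP^\top$. The entries of $PKP^\top$ lie in $[\min K,1]$. Hence $\min K'\ge\kappa(\min K)$.

By continuity and compactness, for each $\eta>0$ the event $\min K'\ge\kappa(\min K)-\eta$ has probability at least $c(\eta)>0$, uniformly in $K$. Since $\kappa(r)>r$ for $r<1$, we can choose $\eta$ with $\kappa(r)-r\ge2\eta$ on $[0,1-\varepsilon]$. At most $\lceil1/\eta\rceil$ such steps reach the target. ∎

**Proof of Theorem 3(I) and of the upper bound in (II).** For small $\theta$ we have $\rho(\theta):=\max_k\rho_k(\theta)<1$, and the maximum is attained where $|\lambda_k|=\lambda$. Let $V=\sum_k|\hat\xi_k|^\theta\asymp y^\theta$. By (11),
$$\mathbb E[V'\mid\xi]\le(\rho(\theta)+C\varepsilon^{\theta/2})V\qquad\text{on }\{y\le\varepsilon\}.$$
Take $\varepsilon$ so small that the factor is below $1$. By the maximal inequality, a chain started close enough to $0$ stays in $\{y\le\varepsilon\}$ forever with probability at least $1/2$. By Lemma 10, the event $\{y_\ell\le\varepsilon\text{ eventually}\}$ has probability bounded below from every state. Lévy's zero–one law shows that it has probability one.

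Started at any time and stopped on leaving $\{y\le\varepsilon\}$, the process $V_\ell(\rho(\theta)+C\varepsilon^{\theta/2})^{-\ell}$ is a nonnegative supermartingale. It is therefore almost surely bounded, and
$$\limsup_\ell\ell^{-1}\log y_\ell^2\le\frac2\theta\log\big(\rho(\theta)+C\varepsilon^{\theta/2}\big).$$
Letting $\varepsilon\to0$ and then $\theta\to0$ gives the bound $\gamma_H(\lambda)$. For $H=1$ this is $\log\lambda^2$. ∎

### B.3 Non-collapse and the exact rate

From now on $H\ge2$. Write $\gamma=\gamma_H(\lambda)$.

**Lemma 11.** *For every small $\theta>0$ there is $\varepsilon>0$ such that $\sum_\ell y_\ell^\theta<\infty$ almost surely on $\{y_\ell\le\varepsilon\text{ eventually}\}$.*

*Proof.* If $\gamma_H(\lambda_k)<0$, then $\rho_k(\theta)<1$ for small $\theta$. Otherwise $\rho_k(\theta)>1$ by Jensen's inequality, since $R_k$ is not constant. Consider the signed function
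$$V=\sum_k\operatorname{sign}(\rho_k(\theta)-1)\,|\hat\xi_k|^\theta.$$
By (11), for $y\le\varepsilon$ with $\varepsilon$ small,
$$\mathbb E[V'-V\mid\xi]\ge\sum_k|\rho_k(\theta)-1|\,|\hat\xi_k|^\theta-Cy^{3\theta/2}\ge cy^\theta.$$
Let $\tau$ be the first time $\ell\ge j$ with $y_\ell>\varepsilon$. Since $|V|\le n$, we obtain $c\,\mathbb E\sum_{j\le\ell<\tau}y_\ell^\theta\le2n$. Take the union over $j$. ∎

Define the shift-invariant event
$$\mathcal D=\begin{cases}\{y_\ell\to0\},&\gamma\ge0,\\ \{\limsup_\ell\ell^{-1}\log y_\ell^2<\gamma\},&\gamma<0.\end{cases}$$
Fix a sufficiently small $\theta\le1/2$, and put $\Omega_j=\mathcal D\cap\{\sum_{\ell\ge j}y_\ell^\theta\le\eta\}$.

**Lemma 12.** *If $\eta>0$ is small enough, then $\mathbb P(\Omega_0)\le1/2$ from every positive definite starting state.*

*Proof.* We may assume $y_0^\theta\le\eta$. Let $\mathcal T=\{k:|\lambda_k|=\lambda\}$, and fix $k_0\in\mathcal T$.

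*Two copies.* The $f_a$ are linearly independent, so some $\zeta\in\mathcal U$ satisfies $\langle\zeta,f_a\rangle=\varphi_{k_0}(a)$ for all $a$. Averaging against $\pi$ shows that $\zeta\perp e$. Build a second trajectory $\tilde\xi_\ell$ by resampling the single coordinate $g^1(\zeta/|\zeta|)$ of the first layer. All other noise is shared.

Given the shared noise, the two trajectories are independent and identically distributed. By Jensen's inequality,
$$\mathbb P(\Omega_0)^2\le\mathbb P(\Omega_0\cap\tilde\Omega_0). \tag{12}$$
Put $\delta_\ell=\tilde\xi_\ell-\xi_\ell$ and $x_\ell=\max_{k\in\mathcal T}|\hat\delta_{\ell,k}|$.

*The first layer.* Resampling changes $w$ by $(0,s\varphi_{k_0}\mathbf b_1,0)$, where $s\ne0$ almost surely. By Lemma 9, on $\{Yy_0^{1/2}\le1\}$,
$$\big|\delta_1-s\varphi_{k_0}\,\iota(\Gamma\mathbf b_1\otimes e)\big|\le Yy_0^{1/2}|s|.$$
Since $H\ge2$, the vector $\Gamma\mathbf b_1$ is nonzero almost surely, and its law does not depend on the state. Hence, as $\eta\to0$, we have $\mathbb P(x_1>0)\to1$ and
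$$Q_{1,k}:=|\hat\delta_{1,k}|/x_1\to0\quad\text{in probability, for }k\notin\mathcal T.$$
Both limits are uniform in the starting state.

*Later layers.* Let $R_{\ell,k}$ be the multipliers (9) for $\delta_\ell$. Let $R^*_\ell$ be the multiplier of the first index in $\mathcal T$ attaining $x_\ell$. Its conditional law is fixed, so the $R^*_\ell$ are i.i.d. with $\mathbb E\log R^*_\ell=\gamma/2$. For $k\notin\mathcal T$ we have $\gamma_H(\lambda_k)<\gamma$. Therefore, for small $\theta$,
$$\mathbb E[(R_{\ell,k}/R^*_\ell)^{2\theta}\mid\text{past}]\le\big(\mathbb ER_{\ell,k}^{4\theta}\ \mathbb E(R^*_\ell)^{-4\theta}\big)^{1/2}\le1. \tag{13}$$

Let $\tau$ be the first $\ell\ge1$ with $\sum_{j=1}^\ell(y_j^\theta+\tilde y_j^\theta)>2\eta$. With $Y_\ell$ from (10), define
$$\epsilon_\ell=\mathbf 1_{\ell<\tau}\sqrt n\,Y_\ell\,(y_\ell+\tilde y_\ell)^{1/2}(1+1/R^*_\ell),\qquad Q_{\ell+1,k}=\frac{R_{\ell,k}}{R^*_\ell}Q_{\ell,k}+\epsilon_\ell.$$
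Condition on the first layer. Tameness and the definition of $\tau$ give $\mathbb E\sum_\ell\epsilon_\ell^{2\theta}\le C\eta$. By (13), the process $Q_{\ell,k}^{2\theta}-\sum_{1\le j<\ell}\epsilon_j^{2\theta}$ is a supermartingale. Optional stopping and Markov's inequality give
$$\mathbb P\big(\sup_\ell Q_{\ell,k}>\tfrac12\big)\le C(Q_{1,k}^{2\theta}+\eta),\qquad\mathbb P\Big(\sum_\ell\epsilon_\ell>\tfrac12\Big)\le C\eta.$$
Let $\mathcal G$ be the event that $x_1>0$ and none of these exceptions occurs. Then $\mathbb P(\mathcal G)\to1$ uniformly as $\eta\to0$.

On $\mathcal G\cap\{\tau=\infty\}$ we claim that, for all $\ell\ge1$ and $k\notin\mathcal T$,
$$\frac{|\hat\delta_{\ell,k}|}{x_\ell}\le\frac{Q_{\ell,k}}{\prod_{1\le j<\ell}(1-\epsilon_j)}\le1,\qquad x_{\ell+1}\ge(1-\epsilon_\ell)R^*_\ell x_\ell.$$
The first bound holds at $\ell=1$, and the product is always at least $1/2$. If the first bound holds at time $\ell$, then $|\delta_\ell|\le\sqrt n\,x_\ell$. Since $\epsilon_\ell\le1/2$, (10) applies, with error at most $\epsilon_\ell R^*_\ell x_\ell$. This gives the second bound, and also $|\hat\delta_{\ell+1,k}|\le R_{\ell,k}|\hat\delta_{\ell,k}|+\epsilon_\ell R^*_\ell x_\ell$. Dividing the two gives the first bound at time $\ell+1$.

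*Conclusion.* On $\mathcal G\cap\{\tau=\infty\}$ we thus have
$$y_\ell+\tilde y_\ell\ge x_\ell\ge\tfrac12x_1\prod_{1\le j<\ell}R^*_j.$$
If $\gamma<0$, the product has exponential rate $\gamma/2$ by the law of large numbers. If $\gamma\ge0$, it is unbounded, since a non-degenerate random walk with nonnegative mean has upper limit $+\infty$. In both cases, almost surely on this event, the two trajectories do not both lie in $\mathcal D$.

Since $\Omega_0\cap\tilde\Omega_0\subset\{\tau=\infty\}$, (12) gives $\mathbb P(\Omega_0)^2\le\mathbb P(\mathcal G^c)\le1/4$ for small $\eta$. ∎

**Completion of the proof of Theorem 3.** Let $\mathcal F_\ell$ be the past at time $\ell$. For $\ell\ge j$, the Markov property and Lemma 12 give $\mathbb P(\Omega_j\mid\mathcal F_\ell)\le\mathbb P(\Omega_\ell\mid\mathcal F_\ell)\le1/2$. Lévy's zero–one law yields $\mathbb P(\Omega_j)=0$. By Lemma 11, $\mathcal D=\bigcup_j\Omega_j$ up to a null set, so $\mathbb P(\mathcal D)=0$.

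For $\gamma<0$, this is the lower bound in (II). For $\gamma\ge0$, Lemma 11 now shows that $y_\ell>\varepsilon$ infinitely often, which is (III). ∎

### B.4 Separation uniformly in depth

**Lemma 13.** *The ratio $y/y'$ is tame.*

*Proof.* Choose $a,b$ with $1-K_{ab}=\Delta$. By (7) and Lemma 8, $1/|\langle m_b^2,\bar f_b\rangle|$ is tame. Consider
$$J=\langle m_a^1,\bar f_a\rangle\langle m_b^2,\bar f_b\rangle-\langle m_a^2,\bar f_b\rangle\langle m_b^1,\bar f_a\rangle.$$
Condition on $u_b^1$, $v^1$ and the other heads. Then $u_a^1$ has variance $\beta^2(1-K_{ab}^2)\ge cy^2$, and it enters only the first factor of $J$. By (7) and Lemma 8 again, $y/|J|$ is tame.

The number $J$ is the determinant of two linear functionals of norm at most one, evaluated at $m_a$ and $m_b$. So $|J|\le|m_a||m_b|\sin\vartheta$, where $\vartheta$ is the angle between them. The norms are tame. Finally $y'\ge c\vartheta$, because $1-\kappa(\cos\vartheta)\asymp\vartheta^2$ on $[0,\pi]$. ∎

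Let $\mathcal S=\{k:\gamma_H(\lambda_k)>0\}$, and from now on let $x=\max_{k\in\mathcal S}|\hat\xi_k|$. The next lemma shows that the ReLU feeds the expanding modes at order $y^{3/2}$, while the errors that can reduce them have order $y^2$.

**Lemma 14.** *(a) On $\{Yy\le1\}$, we have $|\hat\xi'_k|\ge R_k|\hat\xi_k|-Yy^2$ for every $k$.*

*(b) Under (V), there are $c_0\in(0,1]$ and $\varepsilon_0>0$ such that every output of a layer with $y\le\varepsilon_0$ satisfies $x\ge c_0y^{3/2}$.*

*Proof.* Let $r$ be the diameter of $\{o_a\}$, so that $r\asymp y'$. With $\mu_a=\pi_a\varphi_k(a)$, which sum to zero, put
$$B_k=\Big|\sum_a\mu_ao_a\Big|,\qquad E_k=\sum_{a,b}\mu_a\mu_b|o_a-o_b|^3.$$
We have $\kappa(\cos\vartheta)=\cos\vartheta+\vartheta^3/(3\pi)+O(\vartheta^5)$. The component of $\sum_a\mu_af_a'$ along $e$ is $\sum_a\mu_a(c'_a-1)=O(r^2)$. Therefore
$$|\hat\xi_k'|^2=B_k^2+\frac{E_k}{3\pi}+O(r^4). \tag{14}$$
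We use the conditional positive definiteness of the cubic kernel (Wendland, 2005, Chapter 8). It states that a nonzero finitely supported signed measure $\mu$ on a Euclidean space, with zero mass and zero first moment, satisfies $\iint|s-t|^3\,d\mu(s)\,d\mu(t)>0$.

(a) Moving one point by $O(B_k)=O(r)$ cancels the first moment and changes $E_k$ by $O(r^2B_k)$. Hence $E_k\ge-Cr^2B_k$, and (14) gives $|\hat\xi_k'|\ge B_k-Cr^2$. By Lemma 9(a), $B_k\ge R_k|\hat\xi_k|-Yy^2$ and $r\le Yy$ on the stated event.

(b) Consider any configuration of $n$ points of diameter one. Apply (V) to the set of indices located at the first point. For some $k\in\mathcal S$, the corresponding signed measure is nonzero, so $B_k>0$ or $E_k>0$. Such configurations form a compact set up to isometry. After rescaling, we obtain
$$\max_{k\in\mathcal S}\max(B_k^2/r^2,\ E_k/r^3)\ge c.$$
Since $|E_k|\le Cr^3$, (14) gives $\max_{k\in\mathcal S}|\hat\xi_k'|^2\ge c'r^3$ for small $r$. ∎

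**Proof of Theorem 4.** Put $M=\max(x,c_0y^{3/2})\le y$. From the next layer on, $M=x$ whenever $y\le\varepsilon_0$. In that region, let $R$ be the multiplier of a mode attaining $x$.

On the event $\{Yy^{1/4}\le\min(1,c_0R)\}$, Lemma 14 gives $M'\ge(1-y^{1/4})RM$. By tameness, its complement has probability at most $Cy^\nu$ for some $\nu>0$. We always have $M/M'\le c_0^{-1}y^{-1/2}(y/y')^{3/2}$. Lemma 13 and Cauchy–Schwarz now give, for small $\theta<\nu$,
$$\mathbb E[(M/M')^\theta\mid\xi]\le(1-y^{1/4})^{-\theta}\max_{k\in\mathcal S}\mathbb ER_k^{-\theta}+Cy^{(\nu-\theta)/2}.$$
For small $\theta$ the maximum is below $1$. So the right side is at most some $\rho<1$ when $y\le\varepsilon_1$, for a small $\varepsilon_1>0$. When $y>\varepsilon_1$, Lemma 13 gives $\mathbb E[M'^{-\theta}\mid\xi]\le C$. In all cases,
$$\mathbb E[M'^{-\theta}\mid\xi]\le\rho M^{-\theta}+C.$$
Iterating and using $M\le C\sqrt\Delta$ gives $\limsup_\ell\mathbb P(\Delta_\ell\le t\mid\xi_1)\le Ct^{\theta/2}$. The reverse Fatou lemma removes the conditioning.

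It remains to check the two sufficient conditions for (V). If all non-constant eigenvectors are expanding, (V) holds because a non-constant indicator is not orthogonal to all of them.

For the second condition, return to the original graph and fix its off-diagonal weights. The Laplacian $\mathcal L=D-A$ does not depend on the self-loops, so we may use the degrees $d_a$ as parameters. Eigenvectors of a quotient lift to eigenvectors of $P$. It therefore suffices to show that, for almost every $(d_a)$, no eigenvector $\varphi$ with eigenvalue $\lambda'\ne1$ satisfies $\sum_{a\in B}d_a\varphi(a)=0$ for a nonempty proper $B$.

Suppose that $\varphi$ does, and let $O$ be its zero set. Recall that $\mathcal L\varphi=(1-\lambda')D\varphi$.

- If $O=\emptyset$, then $\varphi$ is orthogonal to $\mathcal L\mathbf 1_B$, which is nonzero by connectivity.
- If $O\ne\emptyset$, then $\mathcal L\varphi$ vanishes on $O$. By connectivity, this is a nontrivial linear constraint on the values of $\varphi$ outside $O$.

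In both cases $\varphi$ lies in a fixed space of dimension at most $n-|O|-1$. For $a\notin O$, the degree $d_a=(\mathcal L\varphi)_a/((1-\lambda')\varphi(a))$ is a smooth function of $\lambda'$ and the line through $\varphi$. These are at most $n-|O|-1$ parameters for $n-|O|$ degrees, so the degrees lie in a null set. There are finitely many choices of $O$ and $B$. ∎

**Proof of Corollary 5.** We have $X_H=\beta^2U_H/|\psi(z)|^2$, where
$$U_H=\min_c\sum_{h\le H}\big(\psi'(z_h)N_h-c\,\psi(z_h)\big)^2.$$
By the law of large numbers, $X_H\to X_\infty=\beta^2\mathbb E\psi'(z_1)^2/\mathbb E\psi(z_1)^2>1$ almost surely.

Grouping the heads in pairs bounds $U_H$ below by a sum of $\lfloor H/2\rfloor$ independent copies of $U_2$, and $\log U_2$ is integrable. We use concavity of the logarithm on this sum, and $\log t\le t$ on $|\psi(z)|^2/H$. This bounds $\log X_H$ below by a constant plus averages that converge in $L^1$. Fatou's lemma gives $\liminf_H\gamma_H(0)\ge\log X_\infty>0$. For large $H$, every non-constant eigenvector of every quotient is therefore expanding.

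For the exponential, $X_\infty=\beta^2$. For the sigmoid, $\mathbb E\psi'(z_1)^2\ge c/\beta$ when $\beta\ge1$, so $X_\infty\ge c\beta$. ∎

## C Supplementary Material for Section 4

**Proof of Corollary 6.** For linear attention, $\Gamma=(I-\omega\omega^\top)/|z|$ and $|z|^2\overset d=2\beta^2\chi_H^2$. This gives (5). Put
$$t=\lambda^2,\qquad s=\frac{1+t}2\ge t,\qquad w=\log\frac{\chi_{H-1}^2}{\chi_H^2},\qquad j(w)=\log(t+se^w),$$
so that $\gamma_H=\mathbb Ej(w)$.

*Monotonicity in $H$.* The density of $w$ is proportional to $e^{-w/4}\cosh(w/2)^{1/2-H}$. By the monotone likelihood ratio, $|w|$ is strictly stochastically decreasing in $H$. Given $|w|=r$, the sign of $w$ is positive with probability $\alpha=1/(1+e^{r/2})$, whatever $H$ is. It suffices to show that $G(r)=\alpha j(r)+(1-\alpha)j(-r)$ is strictly decreasing. Differentiation gives
$$\frac{G'(r)}{\alpha(1-\alpha)}=\big[j'(r)-j'(-r)\big]+\big[e^{-r/2}j'(r)-e^{r/2}j'(-r)\big]-\frac{j(r)-j(-r)}2.$$
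The first bracket is less than $r/2$, since $j''\le1/4$ with equality at no more than one point. Put $k_\pm=te^{\mp r/2}+se^{\pm r/2}$, so that $k_+\ge k_-$. The second bracket equals $s/k_+-s/k_-\le0$. Finally, $j(r)-j(-r)=r+\log(k_+/k_-)\ge r$. Hence $G'<0$ for $r>0$, and $\gamma_H$ is strictly increasing in $H$.

*Large $H$.* The cumulants of $\log\chi^2$ variables are polygamma values. They give $\mathbb Ew=-1/H+O(H^{-2})$, $\mathbb Ew^2=4/H+O(H^{-2})$ and $\mathbb Ew^4=O(H^{-2})$. Since $j'''$ is bounded, Taylor's formula gives, uniformly in $t$,
$$\gamma_H=\log\frac{1+3t}2+\frac{\sigma-2\sigma^2}{H}+O(H^{-3/2}),\qquad\sigma=\frac{s}{t+s}. \tag{15}$$
Thus $\gamma_H(1/\sqrt3)$ increases strictly to $0$, while $\gamma_H(1)>0$. So $\gamma_H$ has a unique root $\lambda_H^*\in(1/\sqrt3,1)$, which is strictly decreasing in $H$. Theorem 3 gives the criterion. At $t=1/3$ we have $\sigma-2\sigma^2=-2/9$, and (15) gives the stated expansion. ∎

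**Closed forms in Table 1.** A coordinate of a uniform point on the two-dimensional sphere is uniform. Hence $\chi_1^2/\chi_2^2\overset d=U^2/(1-U^2)$ with $U$ uniform on $[0,1]$, and
$$\gamma_2=\int_0^1\log\frac{t+(s-t)u^2}{1-u^2}\,du=\log\frac s4+2a\arctan\frac1a.$$
For $H=3$, we have $\mathbb P(\chi_2^2/\chi_3^2>r)=(1+r)^{-3/2}$. Integrating by parts and substituting $u=(1+r)^{-1/2}$ gives
$$\gamma_3=\log t+\int_0^1\frac{2u^2}{1-b^2u^2}\,du=\log t+\frac{2(\operatorname{artanh}b-b)}{b^3}.$$

**Proof of Corollary 7.** In the population model the community partition is stable, and the quotient has the single nontrivial eigenvalue $(p-q)/(p+q)$. Corollary 6 and Theorem 4 apply. The critical value of $F$ for $H$ heads is $1+2/(9H)+O(H^{-3/2})$, which gives the number of heads.

For a sampled graph, with probability tending to one, all degrees are $(1+o(1))n(p+q)/2$ and $\|A-\mathbb EA\|=o(n)$. By Weyl's inequality, the graph is then connected and non-bipartite, and $\lambda(P)=|p-q|/(p+q)+o(1)$. Linearly independent inputs have $\lambda=\lambda(P)$, so Corollary 6 applies again. ∎
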